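# SPLICE: Exact Sharing of Block-Sparse Vectors with One Correction per Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-server aggregation systems such as Prio can save communication if each client secret-shares a vector in which only $k$ blocks of coordinates are non-zero. The PREAMBLE construction of Asi, Feldman, Keller, Rothblum and Talwar does this with server work linear in the dimension. It sends a constant factor more than $k$ correction words, applies several of them at every node of a tree, and fails with probability inverse polynomial in $k$. Its authors ask whether the failure probability can be made negligible at no extra cost to the servers.

We present SPLICE, a block-sparse distributed point function that never fails, sends exactly $k$ block-length correction words, and applies one correction word per node. It works for every sparsity, block size and finite abelian group, and assumes only a pseudorandom generator. The number of block-length words is optimal. We also show that these guarantees are out of reach when correction words are located by public hashing. The main tool is an online way to grow a random spanning tree whose sequence of edge tails and sequence of edge heads are each exactly uniform.

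## 1 Introduction

Private federated learning requires summing high-dimensional vectors held by many devices. In Prio [CB17], each device splits its vector into shares for two non-colluding servers, so its upload grows with the dimension $D$. For large models this upload is a bottleneck.

Asi et al. [AFK+25] showed that most of it can be avoided. They divide the coordinates into $\Delta=D/B$ blocks of length $B$ and let each client report $k$ random blocks. If the chosen blocks stay hidden from each server, then over a wide range of parameters the privacy and accuracy of the noisy sum are close to those of the Gaussian mechanism. The cryptographic task is thus to compress two shares of a *$k$-block-sparse* vector over a group $\mathbb G$. A scheme for this task is called a $k$-block-sparse distributed point function (DPF).

Their main construction [AFK+25, Appendix C] uses cuckoo hashing to bring the server work down to $O(D)$. With $\Delta=2^d$ and security parameter $\lambda$, its keys have
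$$3kd(\lambda+4)+3kB\lceil\log|\mathbb G|\rceil$$
bits, and its correctness error is $\tilde O(1/k)$. Four hash functions in place of two reduce the factor 3 to about 1.03, but the servers then do more work and the error is still inverse polynomial. Achieving negligible error without raising the server cost is left open in that paper. The other known approaches pay for small error with a growing amount of work per block (Table 1).

We show that no trade-off is needed. Our contributions are as follows.

- We construct a $k$-block-sparse DPF with **correctness error zero** whose keys have at most
$$k\log(2\Delta/k)\,\bigl(\lambda+2\lceil\log(k+1)\rceil\bigr)+kB\lceil\log|\mathbb G|\rceil$$
bits. A server makes as many generator calls, table lookups and group additions as it would for $k=1$ (Theorem 3.1). The case $B=1$ gives an ordinary multi-point DPF with the same properties.
- We give a proof of block-sparsity that needs no interaction with the client. Its verification cost is polylogarithmic in $k$ per block, where that of [AFK+25] is linear in $k$ (Theorem B.1).
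- We show that, for large blocks and $\Delta\ge k^2$, an error-free scheme that locates $k$ correction words by public hashing must read all $k$ for some block (Proposition C.1).
- We obtain error-free two-server private retrieval of $k$ records, with $k$ record-length answers per server and at most one record addition per database entry (Corollary D.1).

| Scheme | Block-length words | Long generator calls per block | Words read per block | Error |
|---|---|---|---|---|
| $k$ separate DPFs [BGI16] | $k$ | $k$ | $k$ | $0$ |
| Big state [BGH+25, AFK+25] | $k$ | $1$ | $k$ | $0$ |
| Batch codes, hashed as in [Yeo23] | $O(k)$ | $O(1+\sqrt{\kappa/\log k})$ | $O(1+\sqrt{\kappa/\log k})$ | $2^{-\kappa}$ |
| Key-value stores [BGH+25, BPSY23] | $(1+\eta)k$ | $1$ | $O(\kappa/\eta+\log k)$ | $2^{-\kappa}$ |
| PREAMBLE, two hashes | $3k$ | $1$ | $2$ | $\tilde O(1/k)$ |
| PREAMBLE, four hashes | $\approx1.03k$ | $1$ | $4$ | $k^{-O(1)}$ |
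| **SPLICE** | $k$ | $1$ | $1$ | $0$ |

*Table 1: Costs of the output layer for large $k$, with each scheme applied to blocks of length $B$.*

### Overview of Techniques

In the DPF of Boyle, Gilboa and Ishai [BGI16], a server holds a seed and a control bit at each node of a binary tree. The bit says whether to apply the correction word of that level. We replace it by a *pointer* into a table with rows $0,\dots,k$, where row $0$ is zero. A server always applies the one row that its pointer names.

Away from the paths to the non-zero blocks, the servers hold equal seeds and pointers, so their outputs cancel. At a node on one of these paths, the two pointers form an edge between two rows, and correctness prescribes the difference of those rows. All the prescriptions can be met if the edges form a forest. With $k$ edges and $k+1$ rows, the forest must be a spanning tree.

Security pulls in the opposite direction. Each server's $k$ pointers must look independent and uniform, with the usual collisions, or they would reveal the paths. We therefore need a random spanning tree in which the edge tails are independent and uniform, and so are the edge heads.

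Moreover, the client cannot choose this tree in advance. The pointers at one level are produced by the table of the previous level, which is filled one row at a time. For each new edge, one endpoint is already forced by a row filled earlier, and only the other is free. Which endpoint is forced varies from edge to edge. We give a list-splicing rule that chooses the free endpoint online, never closes a cycle, and keeps both sequences exactly uniform for every pattern of forced sides.

### Organization

Section 2 fixes definitions. Section 3 states the main theorem and its consequence for aggregation. Section 4 describes evaluation and proves the splicing lemma, and Section 5 lists open questions. Appendix A gives key generation and completes the proof of the main theorem. Appendices B, C and D treat validity proofs, the lower bound and batch retrieval.

### 1.1 Additional Related Work

DPFs were introduced in [GI14] and developed in [BGI15, BGI16]. For $k=1$ our scheme is that of [BGI16], with the block outputs of [AFK+25]. A common way to handle many points is to replicate the domain into buckets using a batch code and run one DPF per bucket [ACLS18, BCGI18, SGRR19, dCP22]. Yeo [Yeo23] determined the optimal query overhead of cuckoo hashing for a given failure probability.

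Boyle et al. [BGH+25] instead use a single tree, with either $k$ control bits per node or an oblivious key-value store per level. Külaots et al. [KKEP24] use a single tree and systems of linear equations. Storing values on the edges of an acyclic graph is a classical idea [CHM92], also used in [PRTY20]. In those works public hash functions determine the graph. In ours the client builds it, and each server sees one endpoint of each edge.

The splicing lemma is inspired by a theorem of Stanley and Biane [Sta97, Bia02] (see [IR19, Theorem 1.2]). In a minimal factorization of the cycle $(0\,1\cdots k)$ into transpositions, the smaller entries form a parking function, and this map is a bijection. A symmetric statement holds for the larger entries. After a random cyclic shift, this gives an *offline* spanning tree with two uniform endpoint sequences. We need the online version with arbitrary forced sides, and we prove it directly. The counting is in the spirit of Pitman's coalescent forests [Pit99] and the cycle lemma [DM47].

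**Recent work.** Agarwal, Raghuraman and Rindal [ARR25] generate multi-point keys from secret-shared indices. Their expansion processes $3\Delta$ or $4\Delta$ leaves, or $2\Delta$ with some leakage. That setting is harder than the one here and in [AFK+25], where the client knows its vector.

## 2 Preliminaries

Logarithms are base 2. We fix $d,B\ge1$, $\Delta=2^d$, $D=B\Delta$, a sparsity $1\le k\le\Delta$, and a finite abelian group $\mathbb G$ with efficient arithmetic and sampling. Nodes at level $i$ of the binary tree are strings $x\in\{0,1\}^i$, and the children of $x$ are $x0$ and $x1$.

A *$k$-block-sparse function* $f:\{0,1\}^d\to\mathbb G^B$ is given by a set $S$ of $k$ leaves and the values of $f$ on $S$. It vanishes outside $S$. Values on $S$ may be zero, so smaller supports are included.

**Definition 2.1 ($k$-block-sparse DPF).** The randomized algorithm $\mathsf{Gen}(1^\lambda,f)$ outputs keys $\mathsf{key}_0,\mathsf{key}_1$. The deterministic algorithm $\mathsf{Eval}(b,\mathsf{key}_b,x)$ outputs an element of $\mathbb G^B$.

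- The *correctness error* is at most $\gamma$ if, for every $f$, with probability at least $1-\gamma$ all leaves $x$ satisfy
$$\mathsf{Eval}(0,\mathsf{key}_0,x)-\mathsf{Eval}(1,\mathsf{key}_1,x)=f(x).$$
- The scheme is *secure* if each key on its own is computationally indistinguishable from the output of an efficient simulator given only $b,\lambda,d,B,k,\mathbb G$.

Negating the output of server 1 gives additive shares. For $0\le i\le d$ put
$$k_i=\min(k,2^i),\qquad m_i=k_i+1,\qquad K=\sum_{i=0}^{d-1}k_i .$$
We use *short* and *long* pseudorandom generators
$$G_i:\{0,1\}^\lambda\to\bigl(\{0,1\}^\lambda\times\mathbb Z_{m_{i+1}}\bigr)^2\quad(0\le i<d),\qquad G':\{0,1\}^\lambda\to\mathbb G^B,$$
secure against non-uniform distinguishers.

These follow from any pseudorandom generator. For example, reducing a uniform $(\lceil\log m\rceil+\kappa)$-bit integer modulo $m$ gives an element within statistical distance $2^{-\kappa}$ of uniform. We also let $\mathsf{Gen}$ sample uniformly from finite sets. Approximating those samples affects only security, and negligibly, because our correctness proof holds for all random choices.

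A *forest* has no loops, parallel edges or other cycles.

## 3 Private aggregation via exact block-sparse sharing

**Theorem 3.1.** Given the generators above, there is a secure $k$-block-sparse DPF with correctness error $0$ and the following properties.

1. Each key consists of a private $\lambda$-bit seed and tables common to both keys. Its length in bits is at most
$$k\log(2\Delta/k)\,\bigl(\lambda+2\lceil\log(k+1)\rceil\bigr)+kB\lceil\log|\mathbb G|\rceil .$$
2. Evaluating one block takes $d$ short generator calls, one long call and $B$ group additions. Evaluating the whole vector takes $\Delta-1$ short calls, $\Delta$ long calls and $D$ group additions. In both cases each visited node costs one table lookup and $O(1)$ operations on seeds and pointers.
3. $\mathsf{Gen}$ makes at most $2K$ short calls and $2k$ long calls. It also performs $O(kB)$ group operations and $O(kd\log(2k))$ operations on seeds and indices.
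4. Each key is indistinguishable from a uniform seed with uniform tables. The advantage is at most $K\varepsilon+k\varepsilon'$. Here $\varepsilon$ and $\varepsilon'$ bound the advantage against the short and long generators, for distinguishers allowed the additional cost of running $\mathsf{Gen}$.

**Remark 3.2.** The client need only upload two seeds and one copy of the tables, which one server forwards to the other. In any error-free scheme the pair of keys determines $f$, so at least $kB\log|\mathbb G|$ bits must be sent. Up to rounding, our upload exceeds this by a term independent of $B$.

Replacing $d$ by $\log(2\Delta/k)$ in that term is a simple saving, which comes from using smaller tables near the root. The price of our method is that short generator outputs and inner table rows carry two pointers in place of a constant number of control bits.

As an example, take $D=2^{23}$, $B=2^{10}$, $k=\lambda=128$ and 64-bit group elements. The non-zero blocks occupy 1024 KiB, and our key has at most 1040 KiB. The formulas of [AFK+25] give about 3152 KiB with two hash functions and 1082 KiB with four.

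Now suppose that $n$ clients share $k$-block-sparse reports $f^1,\dots,f^n$, produced by any sampling and quantization rule. Server $b$ draws independent noise $\xi_b\in\mathbb G^D$ and publishes
$$Y_b=(-1)^b\sum_{j}\mathsf{Eval}(b,\mathsf{key}_b^j,\cdot)+\xi_b .$$

**Corollary 3.3.** We always have $Y_0+Y_1=\sum_j f^j+\xi_0+\xi_1$. The view of a semi-honest server $b$ can be simulated from $\sum_jf^j+\xi_{1-b}$, with distinguishing advantage at most $n(K\varepsilon+k\varepsilon')$.

*Proof.* The identity follows from correctness. It shows that $Y_{1-b}$ is an efficient function of server $b$'s keys and of $\sum_jf^j+\xi_{1-b}$. Condition on the reports and the noise, and replace server $b$'s keys by uniform ones, one client at a time. ∎

Thus an analysis of the ideal noisy sum carries over with no term for lost reports. The partitioned subsampling of [AFK+25] could already be implemented by $k$ single-block DPFs on disjoint ranges. With Theorem 3.1, their truncated Poisson sampling and uniform $k$-subset sampling need no more block-length words, long generator calls or server additions than it does.

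## 4 $k$-block-sparse-DPF Construction: Main Ideas

**Evaluation.** The common part of the keys consists of tables $T_0,\dots,T_d$. The rows of $T_i$ are indexed by $\mathbb Z_{m_i}$. Row $0$ is zero and is not sent. For $i<d$, row $j$ has the form
$$T_i[j]=(c[j],e_0[j],e_1[j])\in\{0,1\}^\lambda\times\mathbb Z_{m_{i+1}}^2 .$$
The rows of $T_d$ lie in $\mathbb G^B$. At a node $x$ of level $i$, server $b$ has a *state* consisting of a seed $s_b(x)\in\{0,1\}^\lambda$ and a pointer $p_b(x)\in\mathbb Z_{m_i}$.

> **Eval (server $b$).**
>
> 1. At the root, use the private seed and the pointer $b$.
> 2. At a node $x$ of level $i<d$, compute the *expansion*
> $$\bigl(r_b(x0),u_b(x0),r_b(x1),u_b(x1)\bigr)=G_i(s_b(x)).$$
> Using $T_i$, set for $h\in\{0,1\}$
> $$s_b(xh)=r_b(xh)\oplus c[p_b(x)],\qquad p_b(xh)=u_b(xh)+e_h[p_b(x)].\tag{1}$$
> 3. At a leaf $x$, output $G'(s_b(x))+T_d[p_b(x)]$.

Let $A_i$ be the set of length-$i$ prefixes of elements of $S$, and call these nodes *active*. Note that $|A_i|\le k_i$. The client will maintain two invariants at each level $i$.

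- **(I1)** The servers have the same state at every inactive node.
- **(I2)** The edges $\{p_0(x),p_1(x)\}$, one for each $x\in A_i$, form a forest on $\mathbb Z_{m_i}$.

**Growing the forest.** The following process maintains a partition of $\mathbb Z_m$ into ordered lists. It starts with $m$ singletons and can be called at most $m-1$ times.

> **Splice$(\sigma,z)$**, for a side $\sigma\in\{0,1\}$ and a vertex $z\in\mathbb Z_m$.
>
> 1. Let $M$ be the list containing $z$. Choose $L$ uniformly among the other lists.
> 2. If $\sigma=0$, insert $L$ into $M$ immediately after $z$, and return $(q^0,q^1)=(z,\mathrm{last}(L))$.
> 3. If $\sigma=1$, insert $L$ into $M$ immediately before $z$, and return $(q^0,q^1)=(\mathrm{first}(L),z)$.

In both cases $q^\sigma=z$, so the forced endpoint is respected.

**Lemma 4.1 (Splicing).** Fix $n\le m-1$ and any sides $\sigma_1,\dots,\sigma_n$. Let $(q_t^0,q_t^1)$ be the result of the $t$-th call, $\mathsf{Splice}(\sigma_t,z_t)$.

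(a) The edges $\{q_t^0,q_t^1\}$ always form a forest.

(b) Suppose each $z_t$ is uniform conditioned on the previous calls. Then for each $b\in\{0,1\}$, the sequence $q^b=(q_1^b,\dots,q_n^b)$ is uniform on $\mathbb Z_m^n$.

*Proof.* By induction the lists are the connected components, and each new edge joins two different lists. This proves (a).

For (b), we may append further calls with uniform inputs and assume $n=m-1$. Reversing every list exchanges the two sides, so it suffices to treat $b=0$.

A *run* is a possible sequence $(z_t,L_t)_{t\le n}$, where $L_t$ is the list chosen in call $t$. That call has $m$ choices for $z_t$ and then $m-t$ for $L_t$. Hence there are $m^n\,n!$ runs, all equally likely. We show that each of the $m^n$ values of $q^0$ arises from at most $n!$ runs. Each must then arise from exactly $n!$, which proves (b).

*Weights.* Give vertex $v$ at time $t$ the weight
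$$\omega_t(v)=\bigl|\{t'\le t:q_{t'}^0=v\}\bigr|-1,$$
and extend weights to segments by addition. Call a list *tight* if its weight is $-1$ and every proper prefix has weight at least $0$. We claim that after call $t$ all lists are tight for $\omega_t$. This holds at $t=0$. For the inductive step, write $M=XzY$, where $X$ and $Y$ may be empty. Prefixes of $X$ keep their non-negative weights.

- If $\sigma_t=0$, the new list is $XzLY$ and the weight of $z$ rises by one. The prefix $Xz$ had weight at least $-1$, so it now has weight at least $0$. Appending a proper prefix of $L$ keeps the weight non-negative. For every prefix $Y'$ of $Y$, the new weight of $XzLY'$ equals the old weight of $XzY'$.
- If $\sigma_t=1$, the new list is $XLzY$ and the weight of $\mathrm{first}(L)$ rises by one. Every prefix of $L$ now has non-negative weight, and $L$ has weight $0$. Again the new weight of $XLzY'$ equals the old weight of $XzY'$.

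In both cases the new list is tight, and the other lists are unaffected.

*Undoing a run.* Fix $q^0$, which determines every $\omega_t$. Given the lists after call $t$, we can recover that call, because $L_t$ is tight for $\omega_{t-1}$.

- If $\sigma_t=0$, then $z_t=q_t^0$. The list $L_t$ is the shortest segment of $\omega_{t-1}$-weight $-1$ that begins immediately after $z_t$.
- If $\sigma_t=1$, then $L_t$ is the shortest segment of $\omega_{t-1}$-weight $-1$ that begins at $q_t^0$. The vertex $z_t$ is the one following it.

Cutting out $L_t$ restores the lists before the call. So $q^0$ and the single final list determine the run.

*Counting.* The final list is an ordering of $\mathbb Z_m$ that is tight for $\omega_n$. Two rotations $XY$ and $YX$, with $X$ and $Y$ non-empty, cannot both be tight. If they were, $X$ and $Y$ would have non-negative weights summing to $-1$. Each cyclic order therefore contributes at most one tight ordering, and there are $(m-1)!=n!$ cyclic orders. ∎

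**Proofs of validity.** Once the tables are fixed, the output at a leaf depends only on the state there. So it suffices for the servers to check that their leaf states differ in at most $k$ places. Appendix B does this with a polynomial supplied by the client.

## 5 Conclusions

Block-sparse vectors can be shared without error, with the minimum number of block-length correction words, and with one lookup per node. This answers the question of [AFK+25] on failure probability.

We do not know whether the remaining term of order $k\lambda\log(2\Delta/k)$ in the key size is necessary when only a pseudorandom generator is assumed. Our key generation is sequential within each level, and an efficient distributed version would be useful in the setting of [ARR25]. Our efficiency claims are operation counts, and we have not benchmarked an implementation.

## A $k$-block-sparse-DPF Construction Details

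**Ordering a forest.** Suppose (I2) holds at level $i$. Root each component of the forest at its smallest vertex, so that $0$ is a root. For $x\in A_i$, let $\sigma(x)$ be the server whose pointer at $x$ is the endpoint nearer the root. List $A_i$ by increasing depth of that endpoint, breaking ties lexicographically. We call this the *forest order*.

The map $x\mapsto p_{1-\sigma(x)}(x)$ is a bijection from $A_i$ to the non-root vertices. Also, $p_{\sigma(x)}(x)$ is either a root or the image of an earlier node. The procedure below therefore writes each row once and reads only rows already written.

> **GenNext (level $i<d$).**
>
> 1. Compute both servers' expansions at all nodes of $A_i$.
> 2. Set $T_i[0]=0$, and give every other root a uniform row. Start a new splicing process on $\mathbb Z_{m_{i+1}}$.
> 3. For $x\in A_i$ in forest order, put $a=\sigma(x)$, $j=p_a(x)$ and $j'=p_{1-a}(x)$. Fill row $j'$ as follows.
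>    - *Seed.* If $x$ has an inactive child $xh$, set $c[j']=c[j]\oplus r_0(xh)\oplus r_1(xh)$. Otherwise choose $c[j']$ uniformly.
>    - *Pointers.* For $h=0,1$, compute $z=u_a(xh)+e_h[j]$. If $xh$ is inactive, put $z'=z$. If it is active, call $(q^0,q^1)\leftarrow\mathsf{Splice}(a,z)$ and put $z'=q^{1-a}$. Set $e_h[j']=z'-u_{1-a}(xh)$.
> 4. Compute both servers' states on $A_{i+1}$ by (1).

An active node has at most one inactive child, so the seed step is unambiguous. The number of calls to $\mathsf{Splice}$ is $|A_{i+1}|\le m_{i+1}-1$, as required.

> **Gen.**
>
> 1. Choose independent uniform root seeds. Give server $b$ the root pointer $b$.
> 2. Run GenNext for $i=0,\dots,d-1$.
> 3. Set $T_d[0]=0$. Fill the other rows in forest order so that, for all $x\in S$,
> $$T_d[p_0(x)]-T_d[p_1(x)]=f(x)-G'(s_0(x))+G'(s_1(x)).\tag{2}$$
> 4. Give each server its root seed and the tables $T_0,\dots,T_d$.

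### Proof of Theorem 3.1

**Correctness.** At level $0$, (I1) is vacuous and the only edge is $\{0,1\}$. Suppose both invariants hold at level $i<d$.

At an inactive node the servers have the same state, so they also agree at both children. Now let $x$ be active, with $a,j,j'$ as in GenNext. By (1), each child satisfies
$$p_a(xh)=z,\qquad p_{1-a}(xh)=z'.$$
If $xh$ is inactive, then $z=z'$ and
$$s_{1-a}(xh)=r_{1-a}(xh)\oplus c[j]\oplus r_0(xh)\oplus r_1(xh)=r_a(xh)\oplus c[j]=s_a(xh).$$
This gives (I1) at level $i+1$. If $xh$ is active, then $(p_0(xh),p_1(xh))$ is the pair returned by $\mathsf{Splice}$. Lemma 4.1(a) gives (I2), whatever the values of the expansions.

At level $d$ the forest has $k$ edges and $k+1$ vertices, so it is a spanning tree. Hence the map
$$(T_d[1],\dots,T_d[k])\longmapsto\bigl(T_d[p_0(x)]-T_d[p_1(x)]\bigr)_{x\in S}\tag{3}$$
is a bijection of $(\mathbb G^B)^k$. It is inverted by additions and subtractions in forest order. By (2), the two outputs differ by $f(x)$ on $S$. By (I1), they agree elsewhere. This holds for all random choices.

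**Efficiency.** Table $T_i$ has $k_i$ transmitted rows. Let $\theta=\lceil\log k\rceil-\log k\in[0,1)$. Since $2^\theta\le1+\theta$,
$$K+1=2^{\lceil\log k\rceil}+k\bigl(d-\lceil\log k\rceil\bigr)=k\bigl(\log(\Delta/k)+2^\theta-\theta\bigr)\le k\log(2\Delta/k).$$
The root seed and each of the $K$ inner rows take at most $\lambda+2\lceil\log(k+1)\rceil$ bits. This proves item 1. Item 2 can be read off from Eval.

For item 3, $\mathsf{Splice}$ needs only the partition into lists and the first and last element of each list. Keep a union-by-size structure with these two elements at each representative, and an array of representatives for sampling $L$. The last element of $M$ changes only when $\sigma=0$ and $z=\mathrm{last}(M)$, and the first element behaves symmetrically. A call thus costs $O(\log(2k))$ operations. The rest of GenNext costs $O(k)$ operations, and solving (2) costs $O(kB)$.

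**Security.** Fix a server $b$. Its own expansions are determined by its view, so we must show that a table is uniform for *every* value of those expansions.

**Lemma A.1.** Fix $S$, a level $i<d$, and pointers on $A_i$ that satisfy (I2). Run GenNext with arbitrary fixed values for the expansions of server $b$, and independent uniform values for those of server $1-b$. Then:

(a) The transmitted rows of $T_i$ are jointly uniform.

(b) The seeds $(s_{1-b}(y))_{y\in A_{i+1}}$ are jointly uniform. They are independent of the tuple consisting of $T_i$, both servers' pointers on $A_{i+1}$, and server $b$'s seeds on $A_{i+1}$.

*Proof.* For active $y$, the string $r_{1-b}(y)$ is used only to compute $s_{1-b}(y)$, where it acts as a one-time pad. This proves (b).

For (a), the column $c$ and the pair of columns $e=(e_0,e_1)$ are computed from disjoint sets of independent random variables. We treat them separately. Each transmitted entry of $c$ is either sampled afresh or masked by a string $r_{1-b}(xh)$ that no other step has used. So $c$ is uniform.

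To treat $e$, consider first the experiment in which *both* families $u_0$ and $u_1$ are uniform. The forest order and the sides $\sigma(x)$ are fixed by our hypotheses. Record a transcript containing the entries of $e$ at the non-zero roots, followed by these values for each step $(x,h)$:

- the value $z$;
- the list $L$ chosen by $\mathsf{Splice}$, if $xh$ is active;
- the entry $e_h[j']$.

The variables $u_0(xh)$ and $u_1(xh)$ are not used before step $(x,h)$. Given the transcript so far, $z$ is uniform because $u_a(xh)$ is. Next, $L$ is uniform among the permitted lists, and their number depends only on the step. Finally, given also $z$ and $L$, the entry $e_h[j']$ is uniform because $u_{1-a}(xh)$ is.

All possible transcripts are therefore equally likely. The set of possible transcripts is the Cartesian product of three sets: the runs of the splicing process, the assignments of values $z$ to inactive children, and the tables $e$. So these three objects are independent and uniform.

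Server $b$'s pointers at the active children form the sequence $q^b$ of the run, which is uniform by Lemma 4.1(b). Its pointers at the inactive children are the values $z$. Hence
$$\Bigl(\bigl(p_b(xh)\bigr)_{x\in A_i,\ h\in\{0,1\}},\ e\Bigr)$$
is uniform. The pointers $p_b(x)$ are fixed, so the substitution
$$u_b(xh)=p_b(xh)-e_h[p_b(x)]$$
is a bijection, and $(u_b,e)$ is uniform too. Thus $e$ is uniform conditioned on any value of $u_b$. That conditional experiment is the one in the lemma. ∎

Now fix $f$. For $0\le\ell\le d+1$, let $H_\ell$ run Gen with the generator outputs of server $1-b$ at levels $i<\ell$ replaced by independent uniform values. At level $d$ these are the outputs of $G'$. The experiment outputs $\mathsf{key}_b$. Then $H_0$ is the real distribution, and (I2) holds in every $H_\ell$.

Compare $H_\ell$ with $H_{\ell+1}$. On reaching level $\ell$, the seeds $s_{1-b}(x)$ for $x\in A_\ell$ are jointly uniform. They are independent of server $b$'s root seed, the earlier tables, and the rest of the states on $A_\ell$. For $\ell=0$ this holds by construction. For $\ell>0$ it is Lemma A.1(b), applied after conditioning on everything before the expansions at level $\ell-1$.

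The rest of the experiment uses these seeds only through their generator outputs. We may therefore replace those outputs by uniform values one at a time, with each step reducing to the security of the generator. The advantage between $H_\ell$ and $H_{\ell+1}$ is at most $k_\ell\varepsilon$ for $\ell<d$, and at most $k\varepsilon'$ for $\ell=d$.

In $H_{d+1}$, each $T_i$ with $i<d$ is uniform conditioned on the earlier levels, by Lemma A.1(a). At level $d$, the right-hand sides of (2) are masked by independent uniform elements of $\mathbb G^B$. Since (3) is a bijection, $T_d$ is also uniform conditioned on the earlier levels.

So $H_{d+1}$ outputs a uniform seed and uniform tables, whose sizes depend only on the public parameters. This distribution is the simulator. The total advantage is at most $K\varepsilon+k\varepsilon'$, which proves item 4 and the theorem. ∎

## B Proofs of Validity

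As in [AFK+25], the client may be malicious and the servers are semi-honest. One server forwards the tables, so both hold the same copy. We certify block-sparsity only, and do not consider norm bounds.

**Theorem B.1.** The scheme of Theorem 3.1 has a proof of $k$-block-sparsity with perfect completeness and soundness error at most $2^{-\lambda}$. Each server's view of an honest proof can be simulated exactly from its key.

The client sends one message to each server, and the total additional communication is $O(k(\lambda+d))$ bits. Beyond Gen and Eval, the client performs $O(k\log^3(2k))$ operations and each server $O(\Delta\log^3(2k))$ operations in a field $\mathbb F$ of size $2^{\lambda+d+1}$.

The proof system of [AFK+25] uses $O(kd\lambda)$ bits and $k\Delta\cdot\mathrm{poly}(d,\lambda)$ server work, and it needs an extra round or the Fiat–Shamir heuristic. Ours combines standard tools: a locator polynomial, a linear sketch (compare [BBC+23]), and a multiplication triple [Bea91] supplied by the client as in [CB17].

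*Proof.* Identify leaves with integers $0\le x<\Delta$, and give them distinct labels $\hat x\in\mathbb F$. There are $2^\lambda(k+1)\le|\mathbb F|$ leaf states, so we can fix an injective encoding of them in $\mathbb F$. Let $\zeta(x)$ be the difference of the two servers' encoded states at $x$. The servers hold shares of $\zeta$, and block $x$ of the output is zero whenever $\zeta(x)=0$.

1. The client computes $\Lambda(X)=\prod_{x\in S}(X-\hat x)=X^k+\sum_{j<k}\ell_jX^j$ and chooses uniform $U,U'\in\mathbb F^k$. It sends additive shares of $\ell=(\ell_j)_{j<k}$, $U$, $U'$ and $C=\langle U,U'\rangle$.
2. The servers then choose a uniform $\rho\in\mathbb F$. They locally compute shares of
$$\mu_j=\sum_x\rho^{x+1}\zeta(x)\hat x^{\,j}\qquad(0\le j\le k).$$
Write $\mu=(\mu_0,\dots,\mu_{k-1})$.
3. They open $E=\ell-U$ and $E'=\mu-U'$. They then open
$$V=\mu_k+\langle E,E'\rangle+\langle E,U'\rangle+\langle U,E'\rangle+C,$$
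and accept if $V=0$.

Whatever the client sends, $\ell$ defines a monic polynomial $\Lambda$ of degree $k$, and
$$V=\bigl(C-\langle U,U'\rangle\bigr)+\sum_x\rho^{x+1}\zeta(x)\Lambda(\hat x).$$
For an honest client every term vanishes, by (I1). If more than $k$ output blocks are non-zero, then $\zeta(x)\Lambda(\hat x)\ne0$ for some $x$. In that case $V$ is a non-constant polynomial in $\rho$ of degree at most $\Delta$. It vanishes with probability at most $\Delta/|\mathbb F|\le2^{-\lambda}$.

In an honest execution, condition on both keys. One server's shares of $\ell,U,U',C$ are uniform and independent of $(U,U')$. Given these shares and $\rho$, the pair $(E,E')$ is uniform, and $V=0$. These values and the server's own key determine all the messages it receives. This gives the simulation.

The communication is $O(k)$ field elements. A server's shares of the $\mu_j$ are the first $k+1$ coefficients of $\sum_x\gamma_x/(1-\hat xY)$, where $\gamma_x$ is its share of $\rho^{x+1}\zeta(x)$. Split the leaves into $\lceil\Delta/k\rceil$ groups of size at most $k$. In each group, add the fractions along a balanced binary tree and perform one power series division.

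Multiplication in degree $t$, and division to precision $t$, cost $O(t\log^2(2t))$ operations over any field [GG13, Chapters 8 and 9]. So each group costs $O(k\log^3(2k))$. The client computes $\Lambda$ by a product tree within the same bound. ∎

## C Limits of Public Hashing

Call a scheme *publicly addressed* with parameters $(m,w,\tau)$ if its pair of keys is described by three parts:

- public randomness, independent of $f$, that assigns each leaf $x$ a set $N(x)$ of at most $w$ rows;
- a table of $m$ rows in $\mathbb G^B$;
- a string of $\tau$ further bits.

The reconstructed block $x$ may depend on the table only through the rows in $N(x)$. The earlier schemes in Table 1 have this form, with $\tau$ independent of $B$. The next bound adapts Siegel's counting argument [Sie04].

**Proposition C.1.** Suppose $\tau\le B\log|\mathbb G|-1$ and $w<j\le k\le m$. If
$$\Delta\binom{j-1}{w}>(j-1)\binom mw,$$
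then a publicly addressed scheme has correctness error at least $\frac12\binom{\Delta}{j}^{-1}$.

*Proof.* Fix the public randomness. A uniform set of $j-1$ rows contains a given $N(x)$ with probability at least $\binom{j-1}{w}/\binom mw$. By averaging, some set of $j-1$ rows contains $N(x)$ for all $x$ in a set $J$ of $j$ leaves. The output on $J$ can then take at most $2^\tau|\mathbb G|^{B(j-1)}\le\frac12|\mathbb G|^{Bj}$ values.

Choose $f$ by placing uniform values on a uniform set of $j$ leaves. With probability at least $\frac12\binom\Delta j^{-1}$, that set is $J$ and the values cannot be represented. Averaging over the public randomness gives a fixed $f$ with at least this error. ∎

For blocks this large, the proposition has three consequences.

- Take $j=m=k$. If $\Delta\ge k^2$, zero error forces $w\ge k$.
- Take $j=k$ and any $m\ge k$. For $w\le k/2$ we have $\binom{k-1}{w}/\binom mw\ge(k/2m)^w$. So zero error forces $w\ge\min\{k/2,\ \log(\Delta/k)/\log(2m/k)\}$.
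- Take $j=w+1$ with $w<k$ constant. If $\Delta>w\binom mw$ and $\Delta=\mathrm{poly}(\lambda)$, the error is non-negligible.

SPLICE avoids these bounds because the row that a server reads depends on its private state.

## D Batch Private Information Retrieval

**Corollary D.1.** Suppose both servers hold a database $R:\{0,1\}^d\to\mathbb G^B$. A client can retrieve any $k$ records without error, while computationally hiding their positions from each server. Each query has at most $k\log(2\Delta/k)(\lambda+2\lceil\log(k+1)\rceil)$ bits. Each server makes $\Delta-1$ short generator calls and at most $\Delta$ record additions, and returns $k$ elements of $\mathbb G^B$.

*Proof.* Let $S$ be the set of desired positions. The client sends the keys without $T_d$, and privacy follows from Theorem 3.1. Server $b$ returns
$$W_b[j]=\sum_{x:\,p_b(x)=j}R(x)\qquad(1\le j\le k).$$
By (I1), records outside $S$ cancel in $W_0[j]-W_1[j]$. What remains is a signed sum of the records whose edges meet $j$ in the spanning tree at level $d$, which the client knows.

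The client processes the non-root vertices by decreasing depth. At vertex $j$, the records on edges to its children are already known. The equation then yields the record on the edge to its parent, whose coefficient is $\pm1$. ∎

For comparison, the probabilistic batch code of [ACLS18] processes every record three times, returns about $1.5k$ answers, and can fail.
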